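# What the Regression Quantile Estimator Fits in the Adaptive CAViaR Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the global minimum of the regression quantile objective function in the one-parameter adaptive CAViaR model. For a broad class of return processes, the minimized loss per observation converges to $(\tau/G)\log\{(1-\tau)/\tau\}$, where $\tau\le 1/2$ is the quantile index and $G$ is the smoothing constant. The limit does not depend on the law of the data. The fitted quantile reproduces the return of the same day minus a constant, and for $\tau<1/2$ its exceedance rate tends to zero. The estimator can be inconsistent under correct specification, even on a fixed compact parameter set. We also give a necessary and sufficient condition for overfitting arbitrarily close to the true parameter. For widely dispersed errors, the critical step size tends to $4\cosh^2(\pi/2)/G$.

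## 1 Introduction

A value at risk (VaR) forecast is a conditional quantile of a future return. The CAViaR models of Engle and Manganelli (2004) specify a recursion for that quantile and estimate its parameters by minimizing the check loss. Their simplest member is the adaptive model. It lowers the quantile after an exceedance and raises it otherwise, and its only parameter is the step size.

Hecq and Sun (2021) develop standard errors and Wald tests for CAViaR models. They define the estimator as a minimizer over the whole parameter space and approximate it by a search from many starting points. In their study of four stock indices, the adaptive model has the largest minimized loss among four specifications. We ask what an exact minimization would have returned for that model.

The answer is a step size that encodes the sample. For each fixed step size the forecast uses only past returns, but the step size is chosen after all returns have been seen. We show that this is enough to make the forecast follow the return it is meant to predict. The resulting loss attains a universal lower bound, which gives the exact limit. We then show that the effect survives on compact parameter sets, and we find the step size at which it begins.

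The paper is arranged as follows. Section 2 sets out the model and shows the mechanism in a finite sample. Section 3 reviews earlier work and states the limit theorems. Section 4 returns to the estimates of Hecq and Sun, and Section 5 concludes. The longer proofs are in Appendix A.

## 2 The adaptive CAViaR model

Fix $G>0$ and $\tau\in(0,1/2]$. Upper quantiles are handled by changing the sign of the data. Starting from a constant $f_1$, the model is

$$
f_{t+1}(b)=f_t(b)+b\,\psi\big(y_t-f_t(b)\big),\qquad \psi(e)=\tau-\frac1{1+\exp(Ge)}. \tag{1}
$$

The step size $b$ is $-\beta_1$ in the notation of Hecq and Sun (2021). Write $e_t(b)=y_t-f_t(b)$ for the residual. The function $\psi$ increases from $\tau-1$ to $\tau$. Its zero, and the check loss at that zero, are

$$
e^*=\frac1G\log\frac{1-\tau}{\tau},\qquad \ell^*=\tau e^*.
$$

### 2.1 Stability of the recursion

For $b>0$, each step of (1) moves towards $y_t-e^*$ and is shorter than $b$. Hence, for $t\le T+1$,

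$$
|f_t(b)|\le Y_T+b,\qquad Y_T=\max\Big\{|f_1|,\ \max_{s\le T}|y_s-e^*|\Big\}. \tag{2}
$$

No positive step size can therefore be excluded as explosive.

### 2.2 The estimation problem

With $\rho_\tau(e)=e(\tau-\mathbf 1\{e<0\})$, put

$$
S_T(b)=\sum_{t=1}^T\rho_\tau(e_t(b)),\qquad M_T(b)=\frac1T\sum_{t=1}^T|e_t(b)-e^*|.
$$

The estimator minimizes $S_T$. The quantity $M_T$ measures the distance between the fitted quantile and $y_t-e^*$, and

$$
S_T(b)/T\le \ell^*+M_T(b). \tag{3}
$$

For a lower bound, let $\gamma=1/\{G(1-\tau)\}$ and $q(e)=\rho_\tau(e)-\ell^*-\gamma\psi(e)$. This function decreases on $(-\infty,0]$ and is strictly convex on $[0,\infty)$. Its value and right derivative vanish at $e^*$, and it grows linearly in both directions. So $q\ge0$, and for each $\eta>0$ there is $C_\eta$ with

$$
|e-e^*|\le\eta+C_\eta\, q(e). \tag{4}
$$

Summing (1) gives the identity

$$
S_T(b)=T\ell^*+\gamma\,\frac{f_{T+1}(b)-f_1}{b}+\sum_{t=1}^Tq(e_t(b)). \tag{5}
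$$

The telescoping step is the one used by Gibbs and Candès (2021) for online coverage.

To see how the value $T\ell^*$ can be approached, we use the interval lemma of Li and Yorke (1975). It says that if $F$ is continuous on a compact interval $J$ and $F(J)$ contains a compact interval $I$, then $F(J')=I$ for some compact interval $J'\subset J$.

**Theorem 1 (Look-ahead in a finite sample).** *Take any numbers $y_1,\dots,y_T$, and let $D=\max_t|y_{t+1}-y_t|$. Let $e_-<e^*<e_+$ and $b_1<b_2$ satisfy*

$$
b_1\min\{\psi(e_+),-\psi(e_-)\}\ge D+e_+-e_- .
$$

*Suppose that at some date $n$ one of $e_n(b_1),e_n(b_2)$ is at most $e_-$ and the other is at least $e_+$. Then some $b\in[b_1,b_2]$ has $e_t(b)\in[e_-,e_+]$ for all $n\le t\le T$.*

**Proof.** The residuals satisfy

$$
e_{t+1}=e_t+(y_{t+1}-y_t)-b\,\psi(e_t). \tag{6}
$$

For $b\ge b_1$, the value $e_t=e_+$ forces $e_{t+1}\le e_-$, and $e_t=e_-$ forces $e_{t+1}\ge e_+$. So $e_t(J)=[e_-,e_+]$ implies $e_{t+1}(J)\supset[e_-,e_+]$. Apply the interval lemma at $t=n,\dots,T$ in turn. ∎

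For example, let $\tau=0.05$, $G=10$ and $[e_-,e_+]=[0.2,0.5]$. Then $b_1\ge24(D+0.3)$ suffices. From date $n$ on, the fit has no exceedance and a loss of at most $0.025$ per day.

Theorem 1 assumes that a suitable date $n$ exists, and it needs a step size larger than every move in the sample. The next section removes both requirements.

## 3 Global minimizers of the CAViaR objective function

### 3.1 Existing results on estimated recursions

Engle and Manganelli (2004) prove consistency with a uniform law of large numbers among their assumptions. For likelihood estimation of related recursions, Straumann and Mikosch (2006), Wintenberger (2013) and Blasques et al. (2018) obtain consistency on parameter sets where the filter is invertible. Chan and Tong (2010) study local invertibility through a Lyapunov exponent, and Sorokin (2011) shows that volatility filters can be chaotic. These results do not identify the minimum of the objective function when the parameter set includes chaotic values.

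It is also known that chaos permits overfitting. Piantadosi (2018) constructs a one-parameter function that approximates any scatter plot. McGoff and Nobel (2020) relate empirical risk minimization over deterministic dynamical systems to their entropy. In our problem the recursion is a standard forecasting rule driven by the data, and its initial value is fixed. To our knowledge, the limit and the threshold below are new.

### 3.2 Asymptotics of the estimator

**Assumption 1.** The data are $y_t=\mu_t+\epsilon_t$. The sequence $(\epsilon_t)_{t\in\mathbb Z}$ is strictly stationary, has finite variance and generates the filtration $(\mathcal F_t)$. The level $\mu_t$ is $\mathcal F_{t-1}$-measurable, $\mu_1$ is constant, and $|\mu_{t+1}-\mu_t|\le K$ for a constant $K$. One of the following holds.

- **(a)** The $\epsilon_t$ are i.i.d. with a density satisfying $C^{-1}\exp(-C|x|^a)\le h(x)\le C\exp(-|x|^a/C)$ for some $a,C>0$.
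- **(b)** The $\epsilon_t$ are strongly mixing at a geometric rate. Given $\mathcal F_{t-1}$, the pair $(\epsilon_t,\epsilon_{t+1})$ has a density of at least $\xi_t(1+|x|+|x'|)^{-\nu}$, where $\nu>0$ and $\xi_t=\xi(\epsilon_{t-1},\epsilon_{t-2},\dots)>0$.

Case (a) includes normal errors. Case (b) with $\mu_t=0$ includes geometrically mixing GARCH(1,1) returns with Student innovations and finite variance. The adaptive model need not be correctly specified.

Throughout, $\hat b$ denotes any estimator whose loss is within $o_p(T)$ of the infimum over the stated parameter set.

**Theorem 2 (Universal limit).** *Let Assumption 1 hold, and let the parameter set be $B_T=\{b\in\mathbb R:\underline b\le b\le\bar b_T\}$, where $\underline b>0$ and $\log^3T\le\bar b_T\le\infty$.*

*(i) We have $\inf_{b\in B_T}M_T(b)\overset{p}{\to}0$.*

*(ii) If also $\max_{t\le T}|\mu_t|=o_p(T)$, then*

$$
\frac{S_T(\hat b)}T\overset{p}{\longrightarrow}\frac\tau G\log\frac{1-\tau}\tau,\qquad 
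\frac1T\sum_{t=1}^T\big|f_t(\hat b)-(y_t-e^*)\big|\overset{p}{\longrightarrow}0,\qquad \hat b\overset{p}{\longrightarrow}\infty .
$$

*For $\tau<1/2$, the exceedance rate $T^{-1}\sum_t\mathbf 1\{y_t<f_t(\hat b)\}$ tends to zero in probability.*

**Proof.** See Appendix A.2. ∎

One might expect a fixed upper bound on $b$ to cure the problem. A long sample eventually contains runs of outliers that interrupt our construction of the fit. The next theorem shows that the fit can be recovered after each interruption.

**Theorem 3 (Fixed parameter intervals).** *In Assumption 1, let the errors be i.i.d. with*

$$
h(x)\ge c(1+|x|)^{-\nu},\qquad |\log h(x)-\log h(x')|\le L|x-x'|,\qquad 0<L<G/2. \tag{7}
$$

*There are constants $b_*$ and $C$ such that, almost surely, every nondegenerate interval in $[b_*,\infty)$ contains a step size $b$ with*

$$
\limsup_{T\to\infty}M_T(b)\le Cb^{-1/3}.
$$

**Proof.** See Appendix A.3. ∎

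Thus a single step size serves for the whole infinite sample, and such step sizes are dense in a half-line.

### 3.3 The critical step size

Now suppose that the model is correct, including its initial value:

$$
y_t=\mu_t+\epsilon_t,\qquad \mu_{t+1}=\mu_t+b_0\psi(\epsilon_t),\qquad \mu_1=f_1. \tag{8}
$$

The errors are i.i.d., with a bounded positive density and $\tau$-th quantile zero. Then $f_t(b_0)=\mu_t$ is the true conditional quantile. Define

$$
\lambda=\mathbb E\log|1-b_0\psi'(\epsilon_1)|.
$$

Since $0<\psi'\le G/4$, we have $\lambda<0$ whenever $0<b_0G\le8$.

**Theorem 4 (Threshold for local overfitting).** *Let (8) hold with $b_0>0$.*

*(i) If $\lambda\le0$, then*

$$
\lim_{r\downarrow0}\ \limsup_{T\to\infty}\ \frac1T\,\mathbb E\sup_{|b-b_0|\le r}|S_T(b)-S_T(b_0)|=0 .
$$

*(ii) If $\lambda>0$, there is a constant $c>0$ such that, almost surely, for all large $T$,*

$$
\min_{|b-b_0|\le\exp(-\sqrt T)}S_T(b)\le S_T(b_0)-cT .
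$$

**Proof.** See Appendix A.4. ∎

When $\lambda>0$, even an extremely small neighbourhood of $b_0$ contains a fit that beats the true quantile by a fixed amount per observation. The threshold has a limit that depends on neither $\tau$ nor the shape of the errors.

**Corollary 5.** *Let the error density be $\sigma^{-1}h(\cdot/\sigma)$, with $h$ bounded, positive and continuous at zero. Write $b_0G=4\cosh^2(a/2)$ with $a>0$. Then*

$$
\sigma G\lambda\to h(0)(a^2-\pi^2)\qquad(\sigma\to\infty).
$$

*Hence, for all large $\sigma$, Theorem 4(i) applies if $b_0G<4\cosh^2(\pi/2)\approx25.18$, and Theorem 4(ii) applies if $b_0G>4\cosh^2(\pi/2)$.*

**Proof.** See Appendix A.5. ∎

A true value below the threshold does not protect the estimator from distant minima.

**Corollary 6 (Inconsistency).** *Let (8) hold with $b_0\ge0$, $\lambda\le0$ and $\mathbb E\rho_\tau(\epsilon_1)>\ell^*$. Suppose that one of the following holds:*

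- *Assumption 1 holds and the parameter set contains $[0,\infty)$.*
- *The conditions of Theorem 3 hold and the parameter set is $[0,\bar b]$, with $\bar b$ fixed and sufficiently large.*

*Then $\mathbb P(|\hat b-b_0|\le r)\to0$ for some $r>0$.*

**Proof.** See Appendix A.5. ∎

As an example, take $\tau=0.05$, $G=10$, $0\le b_0\le0.8$, and $t(3)$ errors shifted to have 5% quantile zero. Then $L=2/\sqrt3$ and $\mathbb E\rho_\tau(\epsilon_1)\ge\tau\,\mathbb E\epsilon_1>0.11$, whereas $\ell^*<0.015$. The choice $b_0=0$ gives i.i.d. returns, so nonstationarity is not the cause of the inconsistency.

## 4 Empirical Implications

Hecq and Sun (2021, Table 7) fit the adaptive model with $\tau=0.05$ and $G=10$ to 2047 daily returns. They report objective values of 213.45, 272.71, 226.96 and 231.97. The smallest value for any of their models is 205.11. At that sample size, the limit in Theorem 2 corresponds to a value of about 30, with fitted quantiles near $y_t-0.294$.

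This comparison is asymptotic. We have not refitted their data, and we do not claim that a floating-point search can locate the step sizes we construct. Our proofs also use a constant initial value rather than one estimated from the sample.

Their four estimates have $\hat bG$ equal to 6.98, 7.03, 9.83 and 15.48. All lie below the constant in Corollary 5, although that constant is derived under (8) and is only a guide for market data. These estimates are best read as minimizers over a restricted range. The restriction belongs in the definition of the estimator, because standard errors and Wald tests rely on its consistency.

## 5 Conclusions

Exact minimization of the check loss makes the adaptive CAViaR model reproduce current returns, at a limiting loss determined by $\tau$ and $G$ alone. Neither compactness of the parameter set nor correct specification is enough for consistency. Near the true parameter, overfitting by a fixed amount per observation occurs exactly when $\lambda>0$. We have not determined the smallest upper bound $\bar b$ at which the estimator becomes inconsistent.

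## References

Blasques, F., Gorgi, P., Koopman, S. J., and Wintenberger, O. (2018). Feasible invertibility conditions and maximum likelihood estimation for observation-driven models. *Electronic Journal of Statistics*, 12:1019–1052.

Chan, K.-S. and Tong, H. (2010). A note on the invertibility of nonlinear ARMA models. *Journal of Statistical Planning and Inference*, 140:3709–3714.

Engle, R. F. and Manganelli, S. (2004). CAViaR: Conditional autoregressive value at risk by regression quantiles. *Journal of Business & Economic Statistics*, 22:367–381.

Gibbs, I. and Candès, E. (2021). Adaptive conformal inference under distribution shift. *Advances in Neural Information Processing Systems*, 34.

Hecq, A. and Sun, L. (2021). Adaptive random bandwidth for inference in CAViaR models. arXiv:2102.01636.

Katok, A. (1980). Lyapunov exponents, entropy and periodic orbits for diffeomorphisms. *Publications Mathématiques de l'IHÉS*, 51:137–173.

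Li, T.-Y. and Yorke, J. A. (1975). Period three implies chaos. *American Mathematical Monthly*, 82:985–992.

McGoff, K. and Nobel, A. B. (2020). Empirical risk minimization and complexity of dynamical models. *Annals of Statistics*, 48:2031–2054.

Piantadosi, S. T. (2018). One parameter is always enough. *AIP Advances*, 8:095118.

Sorokin, A. (2011). Non-invertibility in some heteroscedastic models. arXiv preprint.

Straumann, D. and Mikosch, T. (2006). Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: A stochastic recurrence equations approach. *Annals of Statistics*, 34:2449–2495.

Wintenberger, O. (2013). Continuous invertibility and stable QML estimation of the EGARCH(1,1) model. *Scandinavian Journal of Statistics*, 40:846–867.

## Appendix A Proofs

### A.1 Preliminary lemmas

In A.1–A.3, Assumption 1 holds and $b$ is large. The positive constants $c,C$ may change from line to line and do not depend on $b$, $t$ or $T$. Put

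$$
w=\frac{\log b}G,\quad \delta=\frac{7w}\tau,\quad B=[b,b+\delta],\quad v=\delta+1+2w,\quad k=\Big\lfloor\frac{\tau b}{4v}\Big\rfloor-1 .
$$

Then $k$ has order $b/\log b$. For $b'\in B$ we have $|b'\psi|\le b$. For $|e|\ge w$ we also have

$$
|\psi(e)-\tau+\mathbf 1\{e<0\}|\le 1/b,\qquad |b'\psi(e)-b(\tau-\mathbf 1\{e<0\})|\le\delta+1. \tag{9}
$$

Call a date $t$ an *outlier* if $|\epsilon_t|>\tau b/8$. Let $n_0=\lceil6/\tau\rceil$. Define a counter by $N_1=0$, with $N_{t+1}=N_t+n_0$ after an outlier and $N_{t+1}=(N_t-1)^+$ otherwise.

A date is *quiet* if it is not an outlier and $N_t=0$. Let $j_t$ be the number of consecutive non-quiet dates ending at $t$, so that $N_t\le n_0j_t$. A date with $j_t\ge k$ is a *breakdown*.

**Lemma A.1.** *For all $b'\in B$ and $t\ge1$,*

$$
|f_t(b')-\mu_t|\le2b+\tau bN_t/2. \tag{10}
$$

*Moreover, $\mathbb P(j_t=j)\le C\exp(-c\sqrt j)$ and $\mathbb Ej_t\le Cb^{-4/3}$.*

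**Proof.** Let $x=|f_t(b')-\mu_t|$, which is at most $2b$ at $t=1$. In one step it increases by at most $b+K\le\tau bn_0/2$.

Suppose that $t$ is not an outlier. If $x\ge b/2$, then by (9) the filter moves towards $\mu_t$ by an amount in $[\tau b-1,b]$. If $x<b/2$, the next distance is at most $2b$. In both cases the next distance is at most $\max(x-\tau b/2,2b)$. Induction gives (10).

A run of non-quiet dates starts with the counter at zero, and each non-outlier in the run lowers the counter by one. So $j_t=j$ requires at least $j/(n_0+1)$ outliers among the last $j$ dates. Let $p\le Cb^{-2}$ be the outlier probability.

For large $j$, split these dates into residue classes modulo $m=\lceil C_1\sqrt j\rceil$. Each class has $n$ or $n-1$ members, where $n=\lceil j/m\rceil$. In some class the proportion of outliers is at least $1/(n_0+1)$. A union bound and geometric mixing give

$$
\mathbb P(j_t=j)\le m2^n\big\{p^{(n-1)/(n_0+1)}+Cn\exp(-cm)\big\}.
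$$

For a large constant $C_1$ and large $b$, this is at most $C\exp(-c\sqrt j)$. Also $\mathbb P(j_t=j)\le jp$ for $j\ge1$. The geometric mean of the two bounds, with weights $1/3$ and $2/3$, gives $\mathbb Ej_t\le Cp^{2/3}$. ∎

Say that a compact interval $J\subset B$ is *locked* at $t$ if $e_t(J)=[-w,w]$. Subintervals are always selected by a fixed measurable rule.

**Lemma A.2.** *Let $J_n$ be locked at $n$, and let $n'\le\infty$ be the first breakdown after $n$. There are nested adapted compact intervals $J_t$, $n\le t\le n'$, such that $J_t$ is locked at every quiet date $t$. If $n'<\infty$, then $f_{n'+1}(J_{n'})$ has length at least $b/2$.*

**Proof.** We define centres $g_t$ and *contact dates* recursively. The date $n$ is a contact date. If $t-j$ is the last contact date before $t$, then $t$ is a contact date when

$$
|y_t-g_t|\le b/2-jv-w .
$$

Set $g_{t+1}=y_t+(\tau-\frac12)b$ at contact dates, and $g_{t+1}=g_t+b(\tau-\mathbf 1\{y_t<g_t\})$ otherwise. We prove by induction, for $n<t\le n'+1$, that

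$$
f_t(J_{t-1})\supset[g_t-b/2+jv,\ g_t+b/2-jv], \tag{11}
$$

$$
|g_t-\mu_t|\le(\tfrac12-\tfrac{3\tau}8)b+\tau bN_t/2 . \tag{12}
$$

While $j\le k$, the inequality $|y_t-g_t|\le(\frac12-\frac\tau4)b$ implies contact. By (12), every quiet date is then a contact date. Hence $j\le k$ persists through date $n'$.

*Proof of (11).* At a contact date $t>n$, (11) lets us choose a locked $J_t\subset J_{t-1}$. At $t=n$ such an interval is given. Apply (9) to the step sizes with residuals $w$ and $-w$. This yields (11) at $t+1$ with $j=1$.

At any other date, choose $J_t$ so that $f_t(J_t)$ has centre $g_t$ and half-length $b/2-jv-2w$. This interval lies on one side of $y_t$, at distance at least $w$. Applying (9) to its endpoints yields (11) at $t+1$ with $j+1$.

*Proof of (12).* We may assume $K\le\tau b/8$. There are four cases.

- *Contact at a non-outlier.* Here $|g_{t+1}-\mu_{t+1}|\le(\frac12-\frac{3\tau}4)b$.
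- *Contact at an outlier.* Here $y_t\in f_t(B)$. By (10), $|g_{t+1}-\mu_{t+1}|\le3b+\tau bN_t/2\le\tau bN_{t+1}/2$.
- *No contact at an outlier.* The distance grows by at most $b$, while the bound grows by at least $3b$.
- *No contact at a non-outlier.* Here $|g_t-\mu_t|>(\frac12-\frac{3\tau}8)b$, and $g_t$ moves towards $\mu_t$ by $\tau b$ or $(1-\tau)b$. The next distance is at most $\max\{|g_t-\mu_t|-\tau b/2,\ (1-\tau)b/2\}$.

This completes the induction. The last claim follows from (11) and $(k+1)v\le\tau b/4$. ∎

**Lemma A.3.** *For $b'\in B$, let $u_T(b')$ count the quiet dates $t\le T$ with $|e_t(b')|>w$. Then*

$$
M_T(b')\le\frac{Cb\{u_T(b')+1\}}T+\frac1T\sum_{t=1}^TZ_t,
$$

*where*

$$
Z_t=|\epsilon_t|\mathbf 1\{|\epsilon_t|>\tau b/8\}+C\,\frac{w+|\epsilon_t|}b+Cbj_t,\qquad \mathbb EZ_t\le Cb^{-1/3}.
$$

**Proof.** Suppose that $t$ and $t+1$ are both quiet, with both residuals in $[-w,w]$. By (6),

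$$
b'|\psi(e_t)|\le2w+K+|\epsilon_t|+|\epsilon_{t+1}|\le\tau b/2 .
$$

Since $\psi^{-1}$ is Lipschitz on $[-\tau/2,\tau/2]$, we get $|e_t-e^*|\le C(w+|\epsilon_t|+|\epsilon_{t+1}|)/b$.

There are at most $2u_T(b')+1+\sum_{t\le T}j_t$ other quiet dates. By (10), each contributes at most $Cb$ to $TM_T(b')$. Again by (10), a non-quiet date contributes at most $|\epsilon_t|\mathbf 1\{|\epsilon_t|>\tau b/8\}+Cbj_t$. The bound on $\mathbb EZ_t$ follows from Lemma A.1 and the finite variance. ∎

### A.2 Proof of Theorem 2

**Part (i).** Take $b=(\log T)^{2/(2a+1)}$ in case (a), and $b=\frac12\log^3T$ in case (b). Then $B\subset B_T$ for large $T$.

The probability of a breakdown by date $T$ is at most $\sum_{t\le T}\mathbb P(j_t=k)$. In case (a), independence bounds this by

$$
T2^kp^{k/(n_0+1)}\le T\exp(-cb^{a+1}/\log b)\to0 .
$$

In case (b), Lemma A.1 bounds it by $CT\exp(-c\sqrt k)\to0$.

It remains to obtain a first lock. Put $\xi_t=1$ in case (a). Consider a date with $N_t=0$ and $\xi_t\ge1/\log T$, which is an $\mathcal F_{t-1}$-measurable condition.

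If $f_t(b)$ and $f_t(b+\delta)$ are at least $3w$ apart, then $e_t(B)\supset[-w,w]$ for a unit interval of values of $y_t$. Otherwise, let $y_t$ exceed the larger forecast by an amount in $[w,w+1]$. By (9), the next two forecasts are at least $\tau\delta-3w-2\ge3w$ apart, and the first case applies at $t+1$.

By (10), all errors used here have modulus at most $5b$. So the conditional probability that $B$ has a locked subinterval at $t$ or $t+1$ is at least a number $\varpi_T=T^{-o(1)}$.

We have $\sup_t\mathbb P(N_t>0)\to0$ and $\mathbb P(\xi_t<1/\log T)\to0$. By Markov's inequality, at least $\sqrt T/4$ even dates before $\sqrt T$ qualify, with probability tending to one. The probability of no lock by date $\sqrt T+1$ is therefore at most $(1-\varpi_T)^{\sqrt T/4}+o(1)\to0$.

With probability tending to one, Lemma A.2 now supplies $b'\in B$ with $u_T(b')\le\sqrt T+1$. Lemma A.3 gives $M_T(b')\overset{p}{\to}0$.

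**Part (ii).** Here $Y_T=o_p(T)$. By (2) and (5), uniformly in $b\ge\underline b$,

$$
S_T(b)/T=\ell^*+T^{-1}\sum_tq(e_t(b))+o_p(1).
$$

Together with (3) and part (i), this gives $S_T(\hat b)/T\overset{p}{\to}\ell^*$ and $T^{-1}\sum_tq(e_t(\hat b))\overset{p}{\to}0$. Then (4) gives $M_T(\hat b)\overset{p}{\to}0$. For $\tau<1/2$, the exceedance rate is at most $M_T(\hat b)/e^*$.

Finally, (6) implies

$$
\frac1T\sum_{t<T}\big(|\epsilon_{t+1}-\epsilon_t|-K\big)^+\le(2+\hat bG/4)\,M_T(\hat b).
$$

The left side has a positive limit by the ergodic theorem. Hence $\hat b\overset{p}{\to}\infty$. ∎

### A.3 Proof of Theorem 3

Fix a large $b$ and put $\kappa=b^{-8\nu-2}$. By countability, it suffices to treat one initial interval $J=[b,b+\delta_0]$ with $0<\delta_0<\kappa^2$.

We alternate between two modes. During a *search*, the current interval $J$ stays fixed until $e_t(J)\supset[-w,w]$. We then choose a locked subinterval and follow Lemma A.2 through the next breakdown. A new search begins on the following date. The nested intervals have a common point $b'$, and $u_T(b')$ is at most the number of search dates up to $T$.

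Call a random set of dates *negligible* if its upper density is almost surely bounded by a deterministic quantity that is $O(b^{-m})$ for every $m$. The counter regenerates at quiet dates. By the renewal-reward theorem and Lemmas A.1 and A.3, breakdowns are negligible and

$$
\limsup_T T^{-1}\sum_{t\le T}Z_t\le Cb^{-1/3}\quad\text{a.s.}
$$

By Lemma A.3, it remains to show that search dates are negligible.

The dates at which searches end are negligible, since a breakdown separates any two searches. Call $t$ *good* if $N_t\le n_0k$. All other dates are breakdowns. At a good date, (10) puts every forecast within $Cb^2$ of $\mu_t$.

**Step 1: Two nearby forecasts.** For distinct $b_1,b_2\in J$, write $d=|b_2-b_1|$ and $\Delta_t=f_t(b_2)-f_t(b_1)$. If $\Delta_t\ne0$, then $\Delta_{t+1}=\widetilde A(e_t(b_1))\Delta_t$, where

$$
\widetilde A(e)=\int_0^1A(e-s\Delta_t)\,ds+\frac{b_2-b_1}{\Delta_t}\,\psi(e-\Delta_t),\qquad A=1-b_1\psi' . \tag{13}
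$$

Suppose that the pair is $\mathcal F_{t-1}$-measurable and $d/\kappa\le|\Delta_t|\le\kappa$. Put $X_t=\log|\Delta_{t+1}/\Delta_t|$. We claim that $X_t$ has a conditional second moment bounded uniformly in $t$, and that

$$
\mathbb E(X_t\mid\mathcal F_{t-1})\ge
\begin{cases}cb^{-2\nu}&\text{at good dates,}\\-1&\text{at all dates.}\end{cases} \tag{14}
$$

Let $\tilde h$ be the conditional density of $e_t(b_1)$. By (7), it is bounded by $L/2$. The set $\{|A|\le\frac12\}$ consists of two intervals, on which $|A'|\ge G/4$. By (13), $\widetilde A-A$ and its derivative are bounded by $Cb\kappa$. So $\{|A|\le x\}$ and $\{|\widetilde A|\le x\}$ have Lebesgue measure at most $Cx$ for $x\le\frac14$. Together with $|\widetilde A|\le Cb$, this proves the moment bound.

Split the line at $|A|=\sqrt{b\kappa}$, and use the Cauchy–Schwarz inequality where $|A|$ is smaller. This gives

$$
\int\big|\log|\widetilde A|-\log|A|\big|\,\tilde h\le C(b\kappa)^{1/4}=Cb^{-2\nu-1/4}. \tag{15}
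$$

Let $z>0$ solve $b_1\psi'(z)=2$, so that $z=O(\log b)$. The function $\log|A|$ is positive on $(0,z)$ and negative on $(z,\infty)$. Hence (7) implies

$$
\int_0^\infty\log|A|\ \tilde h\ \ge\ \tilde h(z)\int_{-z}^\infty\log|A(z+s)|\exp(Ls)\,ds .
$$

As $b\to\infty$, the ratio of $b_1\psi'(z+s)$ to $2\exp(-Gs)$ tends to one, and it stays in $[\frac14,4]$ for $s\ge-z$. Dominated convergence applies away from the zero of $A$, and the measure bound above controls a neighbourhood of that zero. So the last integral tends to

$$
\int_{\mathbb R}\log|1-2\exp(-Gs)|\exp(Ls)\,ds=\frac{2^{L/G}\pi}{L}\cot\frac{\pi L}G>0 .
$$

Here we used the Mellin integral $\int_0^\infty u^{-\theta-1}\log|1-u|\,du=(\pi/\theta)\cot\pi\theta$, valid for $0<\theta<1$. The negative half-line is treated in the same way. At good dates $\tilde h(z)\ge cb^{-2\nu}$, so (15) gives (14).

**Step 2: Forced separation.** Each of the following outcomes occurs when $y_t$ lies in a suitable predictable unit interval.

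- If $|\Delta_t|\le\tau d/4$, then $e_t(b_1)\in[2w,2w+1]$ gives $|\Delta_{t+1}|\ge\tau d/4$. Indeed, $0\le A\le1$ and $\psi\ge\tau/2$ near those residuals.
- If $\tau d/4\le|\Delta_t|\le1$, then $|e_t(b_1)|\le\frac12$ gives $|\Delta_{t+1}|\ge\sqrt b\,|\Delta_t|$, by (13).
- If $|\Delta_t|\ge3w$, a suitable $y_t$ between the forecasts ends the search.

A pair with separation above one can be replaced by a closer pair with separation exactly one. Also $\sqrt b\ge3w$. Starting at a good date, any bounded number of these outcomes has conditional probability at least $b^{-C}$.

**Step 3: Counting search dates.** During each search we follow a pair $b_1,b_2\in J$. The first search starts with any distinct pair. By Lemma A.2, each later search can start with separation $\kappa$. Whenever the separation exceeds $\kappa$, we move $b_2$ towards $b_1$ until it equals $\kappa$.

Call a search date *high* if $|\Delta_t|=\kappa$, *low* if $|\Delta_t|<d/\kappa$, and *middle* otherwise.

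We use the following consequence of the martingale strong law, applied along residue classes modulo $n+1$. Let $\mathcal A$ be a predictable set of dates and $\mathcal B$ an adapted one. Suppose that, for each $t\in\mathcal A$, the set $\mathcal B$ meets $[t,t+n]$ with conditional probability at least $\varpi$. Then the upper density of $\mathcal A$ is at most $(n+1)/\varpi$ times that of $\mathcal B$.

From a good high date, Step 2 ends the search in a number of steps bounded independently of $b$. Hence high dates are negligible.

Next define

$$
U_t=\log\frac{\kappa}{\max(|\Delta_t|,d/\kappa)}\ge0
$$

on search dates, and $U_t=0$ otherwise. At low dates and outside searches, $U_{t+1}\le U_t$. At middle and high dates,

$$
U_{t+1}-U_t\le-X_t+\log(Cb)\,\mathbf 1\{t+1\text{ is high, or the search ends at }t\},
$$

where $X_t$ is computed before any change of pair. Sum these inequalities, and use $U_{T+1}\ge0$, (14) and the martingale strong law. It follows that middle dates are negligible.

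From a good low date, Step 2 leads in a bounded number of steps to a middle date, a high date or the end of the search. So low dates are negligible as well. ∎

### A.4 Proof of Theorem 4

Put $z_t(b)=f_t(b)-\mu_t$ and $A_t=1-b_0\psi'(\epsilon_t)$. Then $z_1=0$ and

$$
z_{t+1}=H(z_t,\epsilon_t)+(b-b_0)\psi(\epsilon_t-z_t),\qquad H(z,\epsilon)=z+b_0\{\psi(\epsilon-z)-\psi(\epsilon)\}.
$$

Fix $C_0\ge1$ with $|\partial_zH|\le C_0$ and $|H(z,\epsilon_t)-A_tz|\le C_0z^2$. The excess loss at date $t$ is $\rho_\tau(\epsilon_t-z_t)-\rho_\tau(\epsilon_t)$, and its modulus is at most $|z_t|$. The zeros of $1-b_0\psi'$ have order at most two, so $\mathbb P(|A_t|\le x)\le C\sqrt x$. In particular, $\lambda$ is finite.

**Part (i).** Let $\Phi(x,\epsilon)=\max_{|z|\le x}|H(z,\epsilon)|$, which is nondecreasing and $C_0$-Lipschitz in $x$. The chain

$$
R_1=0,\qquad R_{t+1}=\Phi(R_t,\epsilon_t)+r
$$

dominates $\sup_{|b-b_0|\le r}|z_t(b)|$.

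The difference $H(z,\epsilon)-z$ has sign opposite to $z$ and modulus below $b_0$. So $\Phi(x,\epsilon)\le\max(x,b_0)$. For $x\ge2b_0$ we also have $\Phi(x,\epsilon)\le x-\zeta(\epsilon)$, where

$$
\zeta(\epsilon)=b_0\min\{\psi(\epsilon)-\psi(\epsilon-b_0),\ \psi(\epsilon+b_0)-\psi(\epsilon)\}>0 .
$$

For small $r$, $\mathbb E\exp(1-\zeta/r)\le\frac12$. By induction, $\mathbb E\exp\{(R_t-2b_0)/r\}\le2\exp(1)$, and so $\mathbb E(R_t-2b_0)^+\le Cr$.

Let $R^0$ be the chain with $r=0$, started at $2b_0$. Comparing the two chains on blocks of length $n$ gives

$$
\limsup_T\frac1T\sum_{t\le T}\mathbb ER_t\le\frac1n\sum_{t\le n}\mathbb ER_t^0+C_nr .
$$

Since $R^0\le2b_0$, it suffices to show that $R^0$ spends a vanishing fraction of its time above any small $\eta>0$.

Put $\bar A_t=\exp(-\lambda)|A_t|\ge|A_t|$. Then $\mathbb E\log\bar A_t=0$ and $\mathbb E\bar A_t^{1/8}>1$. The chain $W_{t+1}=(\bar A_t+C_0W_t)W_t$ dominates $R^0$ when started above it. Let $V(x)=x^{1/8}-\log x$. From $\log(1+u)\le4u^{1/4}$ and $\mathbb E\bar A_t^{-1/4}<\infty$, we get

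$$
\mathbb E\{V(W_{t+1})-V(W_t)\mid W_t=x\}\ge(\mathbb E\bar A_t^{1/8}-1)x^{1/8}-Cx^{1/4}\ge0
$$

for $0<x\le\eta$, provided $\eta$ is small. The conditional mean absolute increments of $V(W_t)$ are bounded in this range.

Start $W$ at $x_0<\eta$, and let $\sigma$ be its first passage time above $\eta$. If $\mathbb E\sigma<\infty$, optional stopping gives $V(x_0)\le C+\log(1/\eta)$. This fails for small $x_0$, so we may fix $x_0$ with $\mathbb E\sigma=\infty$.

When $\epsilon$ lies in a fixed remote unit interval, $H(\cdot,\epsilon)$ is a uniform contraction of $[-2b_0,2b_0]$. So the time that $R^0$ needs to fall below $x_0$ has a geometric tail, uniformly in its starting point. Each such passage is followed by a stay in $[0,\eta]$ lasting at least a fresh copy of $\sigma$. By the strong law, the fraction of time above $\eta$ tends to zero.

**Part (ii).** We follow the true quantile closely, leave it when the coming errors make this profitable, and then return. The neighbourhoods used are one-dimensional versions of the Lyapunov charts of Pesin theory (see Katok, 1980).

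*Step 1: Tracking.* Since $\lambda>0$, we have $b_0G>8$. Choose $\theta\in(0,1)$ with $\lambda+2\log\theta>0$. Choose $0<\eta\le(1-\theta)/C_0$ so small that, with $\bar r=\eta C_0^2$,

$$
\partial_zH(z,0)\le-(1+c_1)\quad\text{for }|z|\le2\bar r \tag{16}
$$

for some $c_1>0$. Put $\delta=\exp(-\sqrt T)$, and consider intervals $J\subset[b_0-\delta,b_0+\delta]$.

For $|z|\le\eta|A_t|$, the value $H(z,\epsilon_t)$ has the sign of $A_tz$ and modulus at least $\theta|A_tz|$. Suppose that $z_t(J)\supset[-x_t,x_t]$. Shrink $J$ so that $z_t(J)$ is the centred interval of radius $\min(x_t,\eta|A_t|)$. Then $z_{t+1}(J)\supset[-x_{t+1},x_{t+1}]$ with

$$
x_{t+1}=\theta^2|A_t|\min(x_t,\eta|A_t|), \tag{17}
$$

provided $x_{t+1}\ge\delta/(1-\theta)$.

Recursion (17) has the stationary solution

$$
r_t=\inf_{j\ge1}\ \eta|A_{t-j}|\prod_{i=t-j}^{t-1}\theta^2|A_i|\ \le\bar r .
$$

For small $s>0$ we have $\mathbb E(\theta^2|A_t|)^{-s}<1$, and summing over $j$ gives $\mathbb Er_t^{-s}<\infty$. By the Borel–Cantelli lemma, $\min_{t\le T+1}r_t\ge T^{-C}$ for all large $T$.

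On a stretch of dates tracked with the radii $r_t$, we have $|z_t|\le r_t$ and

$$
\frac{|z_t|}{r_t}\le\theta\,\frac{|z_{t+1}|+\delta}{r_{t+1}} .
$$

Iterating backwards shows that the excess loss of the entire stretch is at most

$$
\frac{\bar r}{1-\theta}+o(1), \tag{18}
$$

uniformly over stretches within $[1,T]$.

*Step 2: Starting the construction.* The derivative of $z_{n+1}(b)$ at $b_0$ is

$$
\dot z_{n+1}=A_2\cdots A_n\Big\{\psi(\epsilon_1)+\sum_{j=2}^n\frac{\psi(\epsilon_j)}{A_2\cdots A_j}\Big\}.
$$

The series converges almost surely and is independent of the continuous variable $\psi(\epsilon_1)$. So the bracket has a nonzero limit, and $|\dot z_n|\to\infty$.

The variables $\Gamma_n=\inf_{j\ge1}\prod_{i=n}^{n+j-1}\theta^2|A_i|$ are positive, stationary and ergodic. Hence there is an almost surely finite $n$, not depending on $T$, with $|\dot z_n|\Gamma_n\ge2/(1-\theta)$.

For large $T$, the set $z_n([b_0-\delta,b_0+\delta])$ contains the centred interval of radius $x_n=|\dot z_n|\delta/2$. From this start, (17) gives

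$$
x_t\ge\min\Big\{r_t,\ x_n\prod_{i=n}^{t-1}\theta^2|A_i|\Big\}\ge\frac\delta{1-\theta}\qquad(n<t\le T).
$$

After $O(\sqrt T)$ dates we have $x_t\ge r_t$. The excess loss up to then is $O(\sqrt T)$.

*Step 3: A profitable detour.* Fix $r_0\in(0,\bar r]$ with $\mathbb P(r_t\ge r_0)>0$, and put $\Lambda=1+\bar r/(1-\theta)$. Choose $m_1$ with $m_1\tau r_0/4>\Lambda+2\bar r/c_1$. For the recursion at $b=b_0$ started from $z=r_0/2$, prescribe errors in three stages.

1. Take $m_1$ errors so large that the state stays in $(r_0/4,r_0/2]$ and each map has positive derivative. Each date has excess loss below $-\tau r_0/4$. Call the final state $z'$.

2. Take an error $\epsilon'>z'$ with $H(z',\epsilon')=0$. It exists because $H(z',z')<0$ by (16), whereas $H(z',\epsilon)\to z'>0$ as $\epsilon\to\infty$. The excess loss at this date is negative. The function $H(\cdot,\epsilon')$ is strictly concave on $[0,z']$ and vanishes at both ends, so its zero at $z'$ is simple.

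3. Take $m_2$ errors equal to zero. By (16), the successive local preimages of $[-2\bar r,2\bar r]$ shrink geometrically to zero. Along them, the total excess loss is at most $2\bar r/c_1$.

The first two stages map a neighbourhood of $r_0/2$ diffeomorphically onto a neighbourhood of zero. So for large $m_2$ there is a compact interval $I\subset(0,r_0)$ that the three stages map onto $[-2\bar r,2\bar r]$, with total excess loss below $-\Lambda$ throughout $I$.

Put $m=m_1+1+m_2$. By continuity, there is a nonempty open set $O\subset\mathbb R^m$ with the following property for all small $\delta$. If $(\epsilon_t,\dots,\epsilon_{t+m-1})\in O$ and $z_t(J)=I$, then $z_{t+m}(J)\supset[-\bar r,\bar r]$, and the excess loss over these $m$ dates is at most $-\Lambda$ throughout $J$. Tracking can then resume.

*Step 4: Counting detours.* The radius $r_t$ depends only on errors before $t$. By the ergodic theorem, the dates with $r_t\ge r_0$ and $(\epsilon_t,\dots,\epsilon_{t+m-1})\in O$ have a positive deterministic density. So, for some $c_2>0$, at least $c_2T$ disjoint detours fit between the end of Step 2 and date $T$.

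Take these detours and track at all other dates. By (18), each detour together with the preceding stretch gains at least $\frac12$. Any $b$ in the final interval therefore satisfies $S_T(b)-S_T(b_0)\le-c_2T/2+O(\sqrt T)$. ∎

### A.5 Proofs of Corollaries 5 and 6

**Corollary 5.** We have

$$
1-b_0\psi'(x/G)=\frac{\cosh x-\cosh a}{\cosh x+1}.
$$

The logarithm of its modulus equals

$$
(a-|x|)^++\log\{1-\exp(-|x-a|)\}+\log\{1-\exp(-|x+a|)\}-2\log\{1+\exp(-|x|)\}.
$$

The first term integrates to $a^2$, and each of the other three integrates to $-\pi^2/3$. The quantity $\sigma G\lambda$ is the integral of this function against $h(x/(\sigma G))$. Dominated convergence completes the proof. ∎

**Corollary 6.** Write $\mathbb E\rho_\tau(\epsilon_1)=\ell^*+3\eta$, with $\eta>0$. By (3) and Theorem 2(i) or Theorem 3, we have $S_T(\hat b)/T\le\ell^*+\eta$ with probability tending to one. It suffices to find $r>0$ such that, with probability tending to one,

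$$
\inf_{|b-b_0|\le r}S_T(b)/T\ge\ell^*+2\eta. \tag{19}
$$

Suppose first that $b_0>0$, and use the chain $R_t$ from A.4. By monotonicity, it is dominated by the stationary ergodic process $\bar R_t$ obtained by starting at zero in the remote past. Monotone convergence gives $\mathbb E\bar R_t=\lim_s\mathbb ER_s$, which tends to zero with $r$ by the proof of Theorem 4(i). Choose $r$ with $\mathbb E\bar R_t<\eta$. Then (19) follows from the ergodic theorem.

Now let $b_0=0$. For $|b|\le r$, the forecast moves by at most $nr$ within a block of $n$ dates. The strong law over blocks gives

$$
\liminf_T\ \inf_{|b|\le r}\frac{S_T(b)}T\ \ge\ \frac1n\,\mathbb E\min_x\sum_{t=1}^n\rho_\tau(\epsilon_t-x)-nr .
$$

The first term on the right tends to $\mathbb E\rho_\tau(\epsilon_1)$, by consistency of the sample quantile and uniform integrability. Taking $n$ large and then $r$ small proves (19). ∎
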